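# The Size Condition for the Identifiability of an $H^s$-Coefficient in an Elliptic Equation in Three and More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which $s$ a coefficient $a\in H^s(\Omega)$ with $0<a_{\min}\le a\le a_{\max}$ is determined by the solution $y\in H^1_0(\Omega)$ of $-\nabla\cdot(a\nabla y)=g$. The domain is smooth, bounded and of dimension $N\ge3$, and $g$ is smooth and nonzero almost everywhere. Among coefficients with states in $W^{1,q}$, $2\le q<\infty$, identifiability holds for all choices of the bounds if and only if $s\ge\frac{q}{2(q-1)}$. In particular, it fails in $H^s$ for each $s<1$, and in $W^{1,p}$ for each $p<2$, once the contrast $K=a_{\max}/a_{\min}$ is large. For fixed $K>1$ the critical smoothness lies strictly between $\frac12$ and $1$. It tends to $1$ as $K\to\infty$ and exceeds $\frac12$ by an amount of exact order $K-1$ as $K\to1$. Hence, at every contrast, identifiability fails in $BV$, and Tikhonov regularization in $H^s$ with $s\le\frac12$ cannot recover all admissible coefficients.

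**Keywords.** Parameter identification, identifiability, Tikhonov regularization, Meyers exponent, transport equation

**Mathematics Subject Classification (2020).** 35R30, 35J25, 49N45, 35Q49

## 1. Introduction

Aßmann and Rösch [2] proposed to identify the coefficient $a$ by solving

$$
\left.\begin{aligned}
&\text{minimize}&&\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|a\|_{H^s(\Omega)}^2\\
&\text{subject to}&&-\nabla\cdot(a\nabla y)=g\ \text{ in }\Omega,\quad y\in H_0^1(\Omega),\\
&&&0<a_{\min}\le a\le a_{\max}\ \text{ a.e. in }\Omega .
\end{aligned}\right\}\tag{1}
$$

Throughout, $\Omega\subset\mathbb R^N$ is a bounded domain with $C^\infty$-boundary, and $K=a_{\max}/a_{\min}>1$ is called the contrast. The fractional norm was chosen in order to admit discontinuous coefficients. In [2], second-order sufficient conditions are obtained under a size condition on $s$. It involves an exponent $\bar q>2$, depending on $K$, for which all states belong to $W^{1,\bar q}(\Omega)$.

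Our question is how large $s$ must be for (1) to identify the coefficient at all. We show that this, too, is governed by the integrability of $\nabla y$. Let $N\ge3$, and let $g\in C^\infty(\overline\Omega)$ be nonzero almost everywhere, for instance $g=1$. For states in $W^{1,q}(\Omega)$, $2\le q<\infty$, the condition

$$s\ge\frac{q'}2,\qquad q'=\frac q{q-1},\tag{2}$$

implies identifiability. Whenever (2) is violated, there are counterexamples for large $K$. For a fixed contrast, the critical smoothness $s^*$ satisfies

$$\frac12+\frac{\log K}{2(c_N+\log K)}\ \le\ s^*\ \le\ \frac12+\frac1{2(\bar q-1)},\tag{3}$$

where $c_N>0$ depends only on $N$. The counterexamples, which give the lower bound, are the main result.

We briefly review earlier work. Richter [13] treated the state equation as a transport equation for $a$. Bonito, Cohen, DeVore, Petrova and Welper [4] proved Hölder stability for bounded, uniformly positive sources and coefficients in $H^1$. They extended it to $H^s$ under the strict form of (2), see [4, Theorem 4.3], and left identifiability of measurable coefficients open. For $N\ge3$ our results show that their range of exponents is optimal up to the endpoint. Bachmayr and Nguyen [3] proved identifiability for Hölder continuous coefficients of bounded variation. We find that bounded variation alone is not enough, even for $g=1$ and arbitrarily small contrast.

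For the Calderón problem, Chen, Jiang, Liu and Tao [6] recently constructed distinct conductivities in $W^{1,p}$, $p<2$, with equal boundary measurements. Their two solutions differ inside the domain, whereas ours must coincide there. Like [6], we estimate Sobolev norms by summing over a self-similar family of cells. Destroying a transported quantity at ever finer scales goes back to Aizenman [1] and Depauw [8]. Modena and Székelyhidi [12] used concentration to gain Sobolev regularity in counterexamples for transport equations. Here the transporting field must in addition be a gradient multiplied by a scalar with prescribed bounds.

Section 2 fixes the notation and proves that (2) is sufficient. Section 3 contains the counterexamples and their consequences for (1).

## 2. Sufficiency of the size condition

We set
$$\mathcal A=\{a\in L^\infty(\Omega):a_{\min}\le a\le a_{\max}\},\qquad \mathcal A^s=\mathcal A\cap H^s(\Omega),$$
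and write $y=S(a)$ for the weak solution of the state equation. The letter $C$ denotes a generic constant. The first lemma is the classical estimate of Meyers [11], see also Gröger [10].

**Lemma 2.1.** *Let $g\in L^\infty(\Omega)$. There is $\bar q=\bar q(\Omega,K)\in(2,\infty)$ with $\bar q\ge c(\Omega)/(K-1)$, $c(\Omega)>0$, such that $S(a)\in W^{1,\bar q}(\Omega)$ for all $a\in\mathcal A$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $L^2(\Omega)^N$ onto $\nabla H_0^1(\Omega)$, and let $m_q$ be its norm in $L^q$. On a smooth domain $\Pi$ is a Calderón–Zygmund operator, so $m_q\le Cq$ for $q\ge2$. Interpolation gives $m_q\to1$ as $q\to2$. With $\bar a=\frac12(a_{\min}+a_{\max})$ we have
$$\nabla y=\Pi\big((1-a/\bar a)\nabla y\big)+\nabla S(\bar a).$$
The Neumann series converges in $L^q$ whenever $m_q\frac{K-1}{K+1}<1$. □

The next theorem adds the endpoint, and sources of either sign, to the uniqueness statement of [4]. Its proof combines renormalization [9] with the commutator estimate of [7].

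**Theorem 2.2.** *Let $g\in L^2(\Omega)$ be nonzero almost everywhere and let $2\le q<\infty$. Let $a,b\in\mathcal A$ both belong to $H^{q'/2}(\Omega)$ or both to $W^{1,q'}(\Omega)$. If $S(a)=S(b)=y\in W^{1,q}(\Omega)$, then $a=b$.*

*Proof.* Put $B=a\nabla y$ and $w=b/a-1$. Then $\nabla\cdot B=-g$ and $\nabla\cdot(wB)=0$. All norms below are taken over a fixed compact subset of $\Omega$. Let $\delta_hf=f(\cdot-h)-f$. Since $w$ is bounded, either assumption gives $\|\delta_hw\|_{L^{2q'}}\le C|h|^{1/2}$.

Let the index $\varepsilon$ denote convolution with a standard mollifier $\varphi_\varepsilon$. Then $\|\nabla w_\varepsilon\|_{L^{2q'}}\le C\varepsilon^{-1/2}$, and
$$R_\varepsilon:=w_\varepsilon B_\varepsilon-(wB)_\varepsilon=(w_\varepsilon-w)(B_\varepsilon-B)-\int\varphi_\varepsilon(h)\,\delta_hw\,\delta_hB\,dh .$$
Hölder's inequality yields
$$\|R_\varepsilon\|_{L^1}+\|\nabla w_\varepsilon\cdot R_\varepsilon\|_{L^1}\le C\sup_{|h|\le\varepsilon}\|\delta_hB\|_{L^q}\to0 .$$
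For $\beta\in C^2(\mathbb R)$, the identity $\nabla\cdot(w_\varepsilon B_\varepsilon)=\nabla\cdot R_\varepsilon$ implies
$$\nabla\cdot(\beta(w_\varepsilon)B_\varepsilon)=g_\varepsilon\big(w_\varepsilon\beta'(w_\varepsilon)-\beta(w_\varepsilon)\big)+\nabla\cdot(\beta'(w_\varepsilon)R_\varepsilon)-\beta''(w_\varepsilon)\nabla w_\varepsilon\cdot R_\varepsilon .$$
In the limit, $\nabla\cdot(\beta(w)B)=g\,(w\beta'(w)-\beta(w))$.

Taking $\beta(w)=\sqrt{w^2+\tau^2}$ and $\tau\to0$, we find $\nabla\cdot(|w|B)=0$. Testing with $y$ gives $wB=0$. Now $\beta(w)=w^2$ gives $gw^2=0$. □

## 3. Necessity of the size condition

In this section $N\ge3$ and $n=N-1$. Points are written $z=(x,t)\in\mathbb R^n\times\mathbb R$, and $I_r=[-r,r]^n$. Boxes are closed and parallel to the axes.

### 3.1. Coefficients with the same state

We set
$$\gamma_0=\frac{\log K}{c_N+\log K}.$$
The constant $c_N>0$ depends only on $N$ and is specified in the proof of Lemma 3.7.

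**Theorem 3.1.** *Let $N\ge3$, $K>1$ and $g\in C^\infty(\overline\Omega)$, $g\not\equiv0$. Assume*
$$1<p<1+\gamma_0,\qquad 2\le q<\frac p{p-1}.\tag{4}$$
*Then there is $y\in W_0^{1,q}(\Omega)$ such that the convex set $\{a\in\mathcal A\cap W^{1,p}(\Omega):S(a)=y\}$ has infinite dimension. This set is contained in $\mathcal A^s$ for every $s<p/2$.*

We deduce the theorem from a model problem, whose solution occupies Subsections 3.2–3.4. Let $\mathcal W$ be the space of smooth functions on $\mathbb R^n$ with support in $I_1$ and integral zero. We write $\|W\|=\sup|W|+\sup|\nabla W|$ and use the same convention for all $C^1$-norms. Fix a smooth function $\zeta(t)$ with $\zeta=0$ for $t\le-1$ and $\zeta=1$ for $t\ge1$.

**Proposition 3.2.** *Assume (4). There are a box $Q=I_{22}\times[-H,H]$ with $H\ge1$, a constant $C$, and functions $u_*\in W^{1,q}_{\rm loc}(\mathbb R^N)$, $a_*\in W^{1,p}_{\rm loc}(\mathbb R^N)$ with the following properties.*

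1. *$K^{-1/4}\le a_*\le K^{1/4}$, and $u_*=t$, $a_*=1$ outside $Q$.*
2. *For all $F\in C^\infty(\mathbb R^N)$ and $W\in\mathcal W$ there is $\rho=\rho[F,W]\in W^{1,p}_{\rm loc}(\mathbb R^N)$ with*
$$\nabla\cdot(\rho\,a_*\nabla u_*)=\partial_tF\ \text{ in }\mathbb R^N,\qquad \rho=F+W(x)\zeta(t)\ \text{ outside }Q,$$
$$\|\rho-F(0)\|_{L^\infty(Q)}\le C\big(\|\nabla F\|_{C^1(Q)}+\|W\|\big).$$

Thus an arbitrary profile $W$ can be created or removed inside $Q$ without any change of $u_*$.

*Proof of Theorem 3.1.* Dividing $a$ and $g$ by a constant, we may assume $a_{\min}=K^{-1/2}$ and $a_{\max}=K^{1/2}$.

(i) *A state that is affine somewhere.* Let $\varepsilon>0$ be small. We construct $a_1\in C^\infty(\overline\Omega)$ with $|a_1-1|\le\varepsilon$ such that $S(a_1)$ is affine and nonconstant on a ball.

If $a$ is smooth and the normal derivative of $S(a)$ vanishes identically, Green's formula gives
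$$\int_\Omega(a-1)\,\partial_iS(a)\,dz=\int_\Omega gz_i\,dz,\qquad i=1,\dots,N.$$
This cannot hold for all smooth $a$ with $|a-1|\le\varepsilon/2$. Indeed, $a=1$ would show that the right side vanishes. Then $a=1+\tau\partial_iS(1)$ with $\tau\to0$ would give $\nabla S(1)=0$, hence $g\equiv0$.

So there is such a coefficient $a_0$ for which $y_0=S(a_0)$ has a nonzero normal derivative at some boundary point. We change coordinates, and the sign of $g$ if necessary, so that this point is $0$, the outer normal is $e_N$, and $\partial_ty_0(0)>0$. Extend $a_0,y_0$ smoothly. For small $R$ the cylinder $Z=\{|x|\le R,\ |t|\le R\}$ satisfies
$$4|\nabla_xy_0|<\partial_ty_0\ \text{ on }Z,\qquad \overline\Omega\cap Z\subset\{t<R/2\},\qquad z_0:=(0,-R/2)\in\Omega .$$
Let $\ell$ be the first-order Taylor polynomial of $y_0$ at $z_0$. Let $\chi$ be a cut-off function in the unit ball that equals $1$ near $0$, and put
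$$y_1=y_0+\chi\big((z-z_0)/\tau\big)(\ell-y_0).$$
As $\tau\to0$, the difference $y_1-y_0$ tends to zero in $C^1$ and is bounded in $C^2$. Solve
$$\nabla y_1\cdot\nabla\tilde a+\tilde a\,\Delta y_1=-\nabla\cdot\big(a_0\nabla(y_1-y_0)\big)\quad\text{in }Z$$
along the gradient lines of $y_1$, with $\tilde a=0$ on each line until it meets the ball $|z-z_0|\le\tau$. The right side is uniformly bounded and supported in this ball, so $\tilde a=O(\tau)$. The lines leaving the ball stay in $|x|\le R/2$ up to the top of $Z$, which lies outside $\overline\Omega$. Hence $\tilde a$ extends by zero to a function in $C^\infty(\overline\Omega)$. For small $\tau$, the coefficient $a_1=a_0+\tilde a$ is as required, with $S(a_1)=y_1$.

(ii) *Two copies of the model.* Choose new coordinates with $z_0=0$ and $\nabla y_1=\lambda e_N$, $\lambda>0$, near $0$. There $g=-\lambda\partial_ta_1$. With a new small $\tau$, let $T_\pm z=\tau(z\pm2He_N)$ and $F_\pm=a_1\circ T_\pm$, where $a_1$ is extended smoothly. Put
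$$y=y_1+\lambda\tau\sum_\pm(u_*-t)\circ T_\pm^{-1}\in W_0^{1,q}(\Omega),$$
and for $W\in\mathcal W$ define
$$
a_W=\begin{cases}
(a_*\,\rho[F_-,W])\circ T_-^{-1}&\text{in }T_-Q,\\
a_1+W(x/\tau)&\text{in }\tau Q,\\
(a_*\,\rho[F_++W,-W])\circ T_+^{-1}&\text{in }T_+Q,\\
a_1&\text{elsewhere.}
\end{cases}
$$
The first and third formulas remain valid in neighbourhoods of $T_-Q$ and $T_+Q$. Hence $a_W\in W^{1,p}(\Omega)$. In these neighbourhoods Proposition 3.2 gives $\nabla\cdot(a_W\nabla y)=\lambda\partial_ta_1=-g$. Outside the two boxes the state equation is immediate.

If $\varepsilon$, then $\tau$, and $\|W\|_{C^2}$ are small, the estimate for $\rho$ gives $a_W\in\mathcal A$. The state $y$ does not depend on $W$, and the second formula shows that the $a_W$ span a space of infinite dimension.

Finally, a bounded $W^{1,p}$-extension of $a$ satisfies $\|\delta_ha\|_{L^2}^2\le C\|\delta_ha\|_{L^p}^p\le C|h|^p$. Thus $a\in H^s(\Omega)$ for $2s<p$. □

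### 3.2. Blocks

We prescribe the state and compute the coefficient along its gradient lines, as in [5, 13].

A *block* is a function $u\in C^\infty(\mathbb R^N)$ such that $\partial_tu>0$ and $u-t$ has compact support. We call this set the support of the block. The gradient lines of $u$ are the graphs of the solutions of $\dot x=\nabla_xu/\partial_tu$. Let $X_u(x,t)$ be the position at $t=-\infty$ of the line through $(x,t)$. Each $X_u(\cdot,t)$ is a diffeomorphism of $\mathbb R^n$. Its inverse for large $t$ is the *exit map* $\Phi_u$. We put
$$a_u=\frac{\det D_xX_u}{\partial_tu},\qquad\kappa(u)=\sup|\log a_u| .$$
By Liouville's formula, $\det D_xX_u$ solves the continuity equation with velocity $\nabla_xu/\partial_tu$. Therefore
$$\nabla\cdot(a_u\nabla u)=0 .$$
A block is *neutral* if $\Phi_u$ is the identity. In that case $X_u=x$ and $a_u=1$ outside any box containing the support.

Translations and dilations $u\mapsto t+r\,(u-t)\big((\cdot-z_0)/r\big)$ preserve $\kappa$. We call the results *copies* of $u$. Three further operations will be used.

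*Reflection.* The block $u^-(x,t)=-u(x,-t)$ satisfies $X_{u^-}(x,t)=\Phi_u(X_u(x,-t))$. Hence $\Phi_{u^-}=\Phi_u^{-1}$ and $\kappa(u^-)\le2\kappa(u)$.

*Stacking.* Translate $u_1,u_2$ vertically so that $u_1$ is supported below a horizontal plane and $u_2$ above it. The stack $(u_1,u_2)$ is the block $u=u_1+u_2-t$. Below the plane, $X_u=X_{u_1}$ and $a_u=a_{u_1}$. Above it,
$$X_u=\Phi_{u_1}^{-1}\circ X_{u_2},\qquad a_u=a_{u_2}\,\det D(\Phi_{u_1}^{-1})(X_{u_2}).\tag{5}$$
Thus $\Phi_u=\Phi_{u_2}\circ\Phi_{u_1}$ and
$$\kappa(u)\le\max\big\{\kappa(u_1),\ \kappa(u_2)+\sup|\log\det D\Phi_{u_1}|\big\}\le\kappa(u_1)+\kappa(u_2).\tag{6}$$
For a stack of neutral blocks, $\kappa$ is at most the largest of the individual values.

*Insertion.* A box $R\subset\mathbb R^N$ is a *window of gain $\Lambda$* for $u$ if $\nabla u=\Lambda e_N$ and $a_u=1$ on $R$. If $v$ is a neutral block supported in $R$, then $\tilde u=u+\Lambda(v-t)$ is a block. Its gradient lines leave $R$ where those of $u$ do. So $X_{\tilde u}=X_u$ and $a_{\tilde u}=a_u$ outside $R$, while
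$$X_{\tilde u}=X_u(X_v,t),\qquad a_{\tilde u}=a_v,\qquad\nabla\tilde u=\Lambda\nabla v\quad\text{in }R.\tag{7}$$
In particular $\kappa(\tilde u)\le\max\{\kappa(u),\kappa(v)\}$. Repeated insertion therefore multiplies the gains without increasing the contrast.

We write $\exp v$ for the time-one map of a vector field $v$.

**Lemma 3.3.** *Let $P\in C_c^\infty(\mathbb R^n)$ and $\eta\in C_c^\infty(\mathbb R)$, and let $\Theta_\tau$ be the flow of $\eta$ on $\mathbb R$. Then $u(x,t)=\Theta_{P(x)}(t)$ is a block supported in $\operatorname{supp}P\times\operatorname{supp}\eta$. Its gradient lines solve $\dot x=\eta(t)\nabla P(x)$, and*
$$\kappa(u)\le\|\eta\|_{L^1}\|\Delta P\|_{L^\infty}+\|\eta'\|_{L^\infty}\|P\|_{L^\infty}.$$

*Proof.* We have $\partial_\tau\Theta_\tau(t)=\eta(\Theta_\tau(t))=\eta(t)\Theta_\tau'(t)$. Hence $\nabla_xu=\eta(t)\,\partial_tu\,\nabla P$. The two terms in the estimate bound $|\log\det D_xX_u|$ and $|\log\partial_tu|$, respectively. □

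Fix $\eta\ge0$ with support in $(0,1)$ and integral one, and denote the resulting block by $[P]$. Its exit map is $\exp\nabla P$.

The next lemma moves a box exactly, at arbitrarily small contrast.

**Lemma 3.4.** *Let $v_0=\mu e_i$ or $v_0=\mu\big((x_i-c_i)e_i-(x_j-c_j)e_j\big)$ with $i\ne j$. Let $R\subset\mathbb R^n$ be a box, and let $O$ be an open set containing $\Sigma=\bigcup_{0\le\theta\le1}\exp(\theta v_0)R$. For each $\varepsilon>0$ there is a block $u$ supported in $O\times\mathbb R$ with $\kappa(u)\le\varepsilon$ and $\Phi_u=\exp v_0$ on $R$.*

*Proof.* We may take $i=1$, $j=2$, $c=0$. Choose $\chi,\tilde\chi\in C_c^\infty(O)$ with $\chi=1$ near $\Sigma$ and $\tilde\chi=1$ near $\operatorname{supp}\chi$. Let $\psi=\frac\mu2\chi x_1x_2^2$ in the first case and $\psi=\frac\mu4\chi x_1^2x_2^2$ in the second. Put $P_1=\partial_2^2\psi$ and $P_2=-\partial_1^2\psi$.

For small $\tau>0$ let $L_k$ multiply the coordinate $x_k$ by $(1+\tau)^{-1/2}$, and set
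$$v_k=\tau^{-1}L_k^{-2}\nabla P_k\quad(k=1,2),\qquad v_3=-\tau^{-1}\nabla(P_1+P_2).$$
The sum $v_1+v_2+v_3=\partial_1P_1\,e_1+\partial_2P_2\,e_2$ is divergence free and equals $v_0$ near $\Sigma$. Near $\Sigma$ the three fields are all constant or all linear and diagonal, so they commute there.

The block $l_k=[-\frac14\log(1+\tau)\tilde\chi x_k^2]$ has $\kappa(l_k)\le C\tau$. For small $\tau$ its exit map equals $L_k$ on $\operatorname{supp}\chi$. For $m\in\mathbb N$, the stack
$$\big(l_k,\ [(m\tau)^{-1}P_k\circ L_k^{-1}],\ l_k^-\big)$$
therefore has the exit map $\exp(v_k/m)$ on all of $\mathbb R^n$. Stacking these two blocks and $[-(m\tau)^{-1}(P_1+P_2)]$, we obtain a block with $\kappa\le C\tau+C_\tau/m$ and exit map
$$\Psi=\exp(v_3/m)\circ\exp(v_2/m)\circ\exp(v_1/m).$$
As the divergences sum to zero, $|\log\det D\Psi|\le C_\tau/m^2$. For large $m$ we also have $\Psi=\exp(v_0/m)$ on $\Sigma$.

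The stack of $m$ such blocks has the desired exit map on $R$. By (6) it satisfies $\kappa\le C\tau+2C_\tau/m$. Choose first $\tau$ and then $m$. □

### 3.3. Splitting and concentration

Fix $\chi_0\in C_c^\infty((-1,1)^n)$ with $\sum_{k\in\mathbb Z^n}\chi_0(\cdot-k)=1$. Every smooth $W$ with support in $I_r$ and integral zero can be written as
$$W=\sum_{i=1}^n\partial_iV_i,\qquad\operatorname{supp}V_i\subset I_r,\qquad\|V_i\|+\|\partial_iV_i\|\le C_r\|W\|,\tag{8}$$
with smooth $V_i$. To see this, let $E_iW=\beta(x_i)\int W\,dx_i$, where $\beta\in C_c^\infty(-r,r)$ has integral one. Then take for $V_i$ the primitive in $x_i$ of $(1-E_i)E_{i-1}\cdots E_1W$.

An *$\varepsilon$-splitter* of ratio $\delta$, multiplicity $\nu$ and height $h$ consists of blocks $u_1,\dots,u_\nu$ supported in $I_{20}\times[0,h]$ with $\kappa(u_i)\le\varepsilon$. Each block comes with finitely many disjoint cubes $c_j+\delta I_{22}\subset I_{20}$, and the index $j$ runs over the cubes of all blocks. We require:

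**(a)** If the $j$-th cube belongs to $u_i$, then $\Phi_{u_i}^{-1}(c_j+\delta x)=A_j(x)$ for $x\in I_{22}$, where $A_j$ is affine, $|DA_j|\le1$ in the operator norm, and $\det DA_j=\delta^n$.

**(b)** Every $W\in\mathcal W$ is a sum $\sum_jW_j\circ A_j^{-1}$ with $W_j\in\mathcal W$ and $\|W_j\|\le\frac12\|W\|$.

**Lemma 3.5.** *For all $\varepsilon,\theta>0$ there is $h>0$ such that $\varepsilon$-splitters of height $h$ and multiplicity $\nu\le\delta^{-\theta}$ exist for a sequence of ratios $\delta\to0$.*

*Proof.* (i) *Cutting the profile into thin pieces.* For an integer $m\ge22$ let
$$D=\operatorname{diag}\big(\tfrac1m,\dots,\tfrac1m,\tfrac1{22}\big),\qquad\delta=(\det D)^{1/n},\qquad A_k(x)=D(x+k),$$
where $k\in\mathbb Z^n$ and $Dk\in I_1$. Since $n\ge2$, we have $\delta\to0$ as $m\to\infty$. The last term in (8) equals $\sum_kW_k\circ A_k^{-1}$, where
$$W_k=22\,\partial_n(\chi_0\cdot V_n\circ A_k)=22\,\partial_n\chi_0\cdot V_n\circ A_k+\chi_0\cdot(\partial_nV_n)\circ A_k\in\mathcal W .$$
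Here $\|W_k\|\le c\|W\|$ with an integer $c$ depending only on $n$.

(ii) *Turning thin boxes into cubes.* Fix a residue class of $k$ modulo $45$. Its boxes $A_k(I_{22})\subset I_2$ are disjoint and have volume $(44\delta)^n$, so there are at most $(11\delta)^{-n}$ of them. For small $\delta$, the set $[-4,4]^{n-1}\times[10,18]$ contains equally many cubes of side $44\delta$ centred on a cubic lattice of mesh $55\delta$. These are the targets.

Order the boxes and the targets by decreasing last coordinate, and move one box at a time:

1. Translate it along $e_n$ until its centre has $x_n=6$.
2. Deform it into a cube by $n-1$ volume-preserving stretchings about its centre in the planes $(x_i,x_n)$.
3. Translate it along $e_1,\dots,e_{n-1}$ until it is aligned with its target.
4. Translate it along $e_n$ onto the target.

In steps 1 and 4 the ordering prevents collisions. Steps 2 and 3 take place in the otherwise empty slab $5\le x_n\le7$. All moves stay in $I_{19}$.

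We realize each move by Lemma 3.4, with $O\subset I_{20}$ disjoint from the other boxes, and with values of $\kappa$ whose sum is at most $\varepsilon$. The exit map of the stack sends each $A_k(I_{22})$ onto its target by an affine map with positive diagonal linear part. This gives (a).

We do this for every residue class and use each block $2c$ times, with the profiles $W_k/(2c)$. The other terms of (8) are treated by permuting coordinates. The result is an $\varepsilon$-splitter of ratio $\delta$ and some height $h_0$. Its multiplicity $\nu_0=2cn\,45^n$ does not depend on $m$.

(iii) *Composition.* Take two $\varepsilon$-splitters with data $(\delta,\nu,h)$ and $(\delta',\nu',h')$. For each pair of blocks $u_i,u'_{i'}$, place copies of $u'_{i'}$ scaled by $\delta$ side by side on top of $u_i$, one over each cube of $u_i$. On these cubes $\det D(\Phi_{u_i}^{-1})=1$, so (5) shows that still $\kappa\le\varepsilon$. The cubes $c_j+\delta c'_{j'}+\delta\delta'I_{22}$ and the maps $A_j\circ A'_{j'}$ satisfy (a) and (b). We obtain an $\varepsilon$-splitter with data $(\delta\delta',\nu\nu',h+\delta h')$.

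Now fix $m$ so large that $\nu_0\le\delta^{-\theta}$. The $l$-fold composition has ratio $\delta^l$, multiplicity $\nu_0^l$ and height at most $h_0/(1-\delta)$. □

Next we lead prescribed gradient lines through windows of large gain.

**Lemma 3.6.** *There is $c_0=c_0(N)>0$ with the following property. Let $M>1$, $\sigma=7^{-N}/(2M)$, $l\in\mathbb N_0$, and let $Z\subset\mathbb R^n$ be finite. Then there is a neutral block $w$ supported in $Y=(Z+I_1)\times[-1,1]$ with $\kappa(w)\le c_0\log M$. For each $\xi\in Z$ it has a window $(x_\xi,t_\xi)+\sigma^l[-1,1]^N\subset Y$ of gain $M^l$, on which*
$$X_w=\xi+M^{l/n}(x-x_\xi).$$

*Proof.* Let $\chi$ be smooth, supported in $I_3$ and equal to $1$ near $I_2$. The block $w_1=[-\frac{\log M}{2n}\chi|x|^2]$ has the exit map $x\mapsto M^{-1/n}x$ on $I_2$.

Let $w_2$ be given by Lemma 3.3 with $P=\chi\log M$ and an odd function $\eta\in C_c^\infty(-1,1)$ with $\eta(t)=t$ for $|t|\le\frac12$. It is neutral and its gradient lines over $I_2$ are vertical. Over $I_2$ it equals $Mt$ for $|t|\le\frac1{2M}$.

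The stack $w_0=(w_1,w_2,w_1^-)$, with $w_2$ left in place, is neutral and supported in $[-3,3]^N$. It satisfies $\kappa(w_0)\le c_0\log M$. The box $M^{-1/n}I_2\times[-\frac1{2M},\frac1{2M}]$ is a window of gain $M$ on which $X_{w_0}=M^{1/n}x$.

We use induction on $l$. For $l=0$ take $w=t$. For the step from $l$ to $l+1$, put $d_0=7^{-N}$ and assign to each $\xi$ some $k\in\mathbb Z^n$ with $\xi\in d_0(k+I_1)$. For each $k$ that occurs, place a copy of $w_0$ scaled by $d_0$ at $(d_0k,t_k)$. Here $t_k\in7d_0\{0,\dots,7^n-1\}$ labels the residue class of $k$ modulo $7$. The copies lie in disjoint cubes contained in $Y$.

Let $\xi'=d_0k+M^{-1/n}(\xi-d_0k)$. Since $\sigma=d_0/(2M)\le d_0M^{-1/n}$, the window of the $k$-th copy contains $(\xi',t_k)+\sigma[-1,1]^N$. On this window $X=\xi+M^{1/n}(x-\xi')$. Apply the induction hypothesis to the points $\xi'/\sigma$ belonging to $k$. Scale the resulting block by $\sigma$, lift it to height $t_k$ and insert it. The claim follows from (7). □

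We combine the two lemmas into the block that will be iterated.

**Lemma 3.7.** *Assume (4). There are $H\ge1$, a neutral block $u$ supported in $I_{21}\times[-H,H]$ with $\kappa(u)\le\frac14\log K$, and finitely many maps $T_jz=(x_j,t_j)+r_jz$, $0<r_j\le\frac14$, such that the following holds with $Q=I_{22}\times[-H,H]$.*

1. *The boxes $Q_j=T_jQ\subset Q$ are disjoint windows of gains $\Lambda_j\ge1$. On $Q$ we have $X_u(T_j(x,t))=A_j(x)$ with an invertible affine map $A_j$, $|DA_j|\le1$.*
2. *The ratios and gains satisfy*
$$\sum_jr_j^{N-p}\le\frac12,\qquad\sum_j\Lambda_j^q\,r_j^N\le\frac12.\tag{9}$$
3. *If $W\in\mathcal W$, and $\omega$ is smooth with support in $I_{21}$ and integral zero, then*
$$W-\omega=\sum_jW_j\circ A_j^{-1},\qquad W_j\in\mathcal W,\qquad\|W_j\|\le\tfrac12\|W\|+C\|\omega\|.\tag{10}$$

*Proof.* (i) *Parameters.* Set
$$\log M=\frac{\log K}{8c_0},\qquad\varepsilon=\frac{\log K}{24},\qquad c_N=8c_0\log(2\cdot7^N).$$
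Then $\sigma=M^{-1/\gamma_0}$ in Lemma 3.6. By (4) we can choose $\gamma,\theta$ with
$$p-1<\gamma<\min\Big\{\gamma_0,\frac1{q-1}\Big\},\qquad0<\theta<\min\Big\{1+\gamma-p,\ 1-\gamma(q-1),\ 1-\frac\gamma{\gamma_0}\Big\}.$$
Take an $\varepsilon$-splitter from Lemma 3.5 with small ratio $\delta$. Let $l$ be the largest integer with $\Lambda:=M^l\le\delta^{-n\gamma/(n-\gamma)}$. Put
$$r=\delta\Lambda^{-1/n},\qquad H=(50/d)^n\,\nu\,(2h+3).$$
The number $d$, with $1/d\in\mathbb N$, will be fixed in (iii) independently of $\delta$. With constants independent of $\delta$,
$$\Lambda\asymp r^{-\gamma},\qquad\sigma^l\asymp r^{\gamma/\gamma_0},\qquad\nu\le r^{-\theta},\qquad rH\le Cr^{1-\theta}.$$
Hence $rQ\subset\sigma^l[-1,1]^N$ for small $\delta$.

(ii) *Windows for $W$.* For each block $u_i$ of the splitter, let $w_i$ be given by Lemma 3.6, with $Z$ the set of centres of its cubes. Let $U$ be the stack of the $\nu$ neutral blocks $(u_i,w_i,u_i^-)$. It is supported over $I_{21}$, has height at most $\nu(2h+2)$, and satisfies
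$$\kappa(U)\le c_0\log M+3\varepsilon=\tfrac14\log K.$$
Let $z_j$ be the centre of the window belonging to $\xi=c_j$. For $(x,t)\in Q$ we have $X_{w_i}(z_j+r(x,t))=c_j+\delta x$. By (a) and (5), the box $z_j+rQ$ is a window of gain $\Lambda$ for $U$, and $X_U(z_j+r(x,t))=A_j(x)$.

These boxes are disjoint: for equal $i$ their images under $X_{w_i}$ are disjoint, and for different $i$ they lie in different slabs. Their number is at most $\nu\delta^{-n}=\nu\Lambda^{-1}r^{-n}$. Their contributions to the sums in (9) are thus at most
$$\nu\Lambda^{-1}r^{1-p}\le Cr^{1+\gamma-p-\theta}\quad\text{and}\quad\nu\Lambda^{q-1}r\le Cr^{1-\gamma(q-1)-\theta}.\tag{11}$$
Both tend to zero with $\delta$.

(iii) *Windows for $\omega$.* Consider the points $k\in\mathbb Z^n$ with $dk\in I_{21}$. There are fewer than $(50/d)^n$. Call $k$ *inner* if $d(k+I_{21})\subset I_{21}$, and *outer* otherwise. There are at most $C(n)d^{1-n}$ outer points.

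Let $u$ be the stack, placed in $\{-H\le t\le0\}$, of $U$ and one copy of $U$ for each inner $k$, scaled by $d$ and centred over $dk$. We use three kinds of windows:

- those of $U$;
- those of the copies, with ratio $dr$, gain $\Lambda$ and maps $d(k+A_j)$;
- for each outer $k$, the box $(dk,t_k)+dQ$, with ratio $d$, gain $1$ and map $x\mapsto d(k+x)$.

Here $t_k\in3dH\{1,\dots,45^n\}$ labels the residue class of $k$ modulo $45$. For small $d$ the boxes of the third kind are disjoint and lie in $Q\cap\{t>0\}$, where $u=t$ and $X_u=x$. They contribute at most $C(n)d^{2-p}$ to each sum in (9). Since $p<2$, we can fix $d$ so that this is at most $\frac14$. By (11), a sufficiently small $\delta$ then gives (9).

It remains to prove (10). We decompose $W$ by (b), using the windows of $U$. Applying (8) to $\omega$ and inserting the partition of unity, we get
$$\omega=\sum_{dk\in I_{21}}\sum_i\partial_i\big(\chi_0(x/d-k)V_i\big)=:\sum_{dk\in I_{21}}\omega_k(x/d-k),$$
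with $\omega_k\in\mathcal W$ and $\|\omega_k\|\le C\|\omega\|$. The outer terms already have the required form. To each inner term we apply (b), using the windows of the corresponding copy. □

### 3.4. Iteration and consequences

*Proof of Proposition 3.2.* We use the objects of Lemma 3.7, on which the constants may now depend. For a word $J=(j_1,\dots,j_k)$ of length $|J|=k$, put $T_J=T_{j_1}\circ\dots\circ T_{j_k}$ and $Q_J=T_JQ$. Let $r_J$ and $\Lambda_J$ be the products of the ratios and of the gains.

(i) *The states.* Let $u^{(0)}=t$. Obtain $u^{(k+1)}$ from $u$ by inserting into each $Q_j$ the copy of $u^{(k)}$ under $T_j$. These are neutral blocks supported in $Q$ with $\kappa\le\frac14\log K$, and $u^{(1)}=u$. Write $a^{(k)}$ for their coefficients and $B^{(k)}=a^{(k)}\nabla u^{(k)}$. By (7),
$$a^{(k+1)}\circ T_j=a^{(k)},\qquad B^{(k+1)}\circ T_j=\Lambda_jB^{(k)}\quad\text{on }Q.\tag{12}$$

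(ii) *One step for $\rho$.* Given $F$ and $W$, let $\rho^{(0)}[F,W]=F+W\zeta$. Let $G$ be the smooth solution of
$$B^{(1)}\cdot\nabla G=\partial_tF,\qquad G=F\ \text{ for }t\le-H .$$
Then $G=F$ for $x\notin I_{21}$, and $G=F+\omega(x)$ for $t\ge H$ with $\omega$ supported in $I_{21}$. The field $GB^{(1)}-Fe_N$ is divergence free. Integrating over $Q$ shows that $\omega$ has integral zero. Take the $W_j$ from (10) and define
$$\psi_j=W_j(A_j^{-1}X_u)\,\zeta\Big(\frac{t-t_j}{r_j}\Big),\qquad\rho^{(1)}[F,W]=G+\sum_j\psi_j .$$
Since $A_j(I_{22})\subset X_u(Q)=I_{22}$, (10) gives $\rho^{(1)}=\rho^{(0)}$ outside $Q$.

The map $X_u$ is constant along $B^{(1)}$. For $|t-t_j|\le r_j$, the diffeomorphism $X_u(\cdot,t)$ sends $x_j+r_jI_1$ onto $A_j(I_1)$. Hence $B^{(1)}\cdot\nabla\psi_j=0$ outside $Q_j$, and $B^{(1)}\cdot\nabla\rho^{(1)}=\partial_tF$ outside the windows. With $F_j=(\rho^{(1)}-\psi_j)\circ T_j$ we obtain
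$$\rho^{(1)}[F,W]\circ T_j=\rho^{(0)}[F_j,W_j],\qquad\partial_tF_j=\frac{r_j}{\Lambda_j}(\partial_tF)\circ T_j\quad\text{on }Q.\tag{13}$$
So each window carries a problem of the original form.

(iii) *Bounds for the new data.* Let $f=F(\cdot,-H)$, $\mu=\|f\|_{C^1(I_{22})}$ and $\phi=\|\partial_tF\|_{C^1(Q)}$. Define $f_j,\mu_j,\phi_j$ likewise from $F_j$. Integration along the gradient lines gives
$$\|G-f\circ X_u\|_{C^1(Q)}\le C\phi .$$
Since $X_u(x,H)=x$, it follows that $\|\omega\|\le C\phi$. Moreover, $f_j-f\circ A_j$ is bounded in $C^1(I_{22})$ by $C(\phi+\|W\|)$. Using $|DA_j|\le1$, (10) and (13), we get
$$\phi_j\le\tfrac14\phi,\qquad\|W_j\|\le\tfrac12\|W\|+C\phi,\qquad\mu_j\le\mu+C(\phi+\|W\|).$$
Repeating step (ii) produces data $F_J,W_J$ for all words. With $E=\mu+\phi+\|W\|$, these inequalities give
$$\phi_J+\|W_J\|\le C2^{-|J|}E,\qquad\mu_J\le CE .$$
Consequently $\rho^{(0)}[F_J,W_J]$ and $\rho^{(1)}[F_J,W_J]$ are bounded in $C^1(Q)$ by $CE$, uniformly in $J$.

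(iv) *The error.* Define recursively
$$\rho^{(k+1)}[F,W]=\begin{cases}\rho^{(k)}[F_j,W_j]\circ T_j^{-1}&\text{in }Q_j,\\ \rho^{(1)}[F,W]&\text{elsewhere.}\end{cases}$$
By (12), (13) and induction, $\rho^{(k)}-\rho^{(0)}$ is smooth and supported in $Q$, and
$$\nabla\cdot(\rho^{(k)}B^{(k)})=\partial_tF+R_k,\qquad R_k=\sum_{|J|=k}\frac{\Lambda_J}{r_J}(W_J\zeta')\circ T_J^{-1}.\tag{14}$$
Each summand has integral zero and is supported in $Q_J$. For a test function $\varphi$, (9) therefore yields
$$\Big|\int R_k\varphi\,dz\Big|\le CE\|\nabla\varphi\|_{L^\infty}\sum_{|J|=k}\Lambda_Jr_J^N\le CE\,2^{-k}\|\nabla\varphi\|_{L^\infty}.$$

(v) *The limit.* On $Q_J\setminus\bigcup_jQ_{(J,j)}$ for $|J|<k$, and on $Q_J$ for $|J|=k$, we have
$$|\nabla u^{(k)}|\le C\Lambda_J,\qquad r_J|\nabla a^{(k)}|\le C,\qquad|\rho^{(k)}|+r_J|\nabla\rho^{(k)}|\le CE .$$
By (9), the sums $\sum_J\Lambda_J^qr_J^N$ and $\sum_Jr_J^{N-p}$ over all words are at most $2$. Hence $u^{(k)}$ is bounded in $W^{1,q}(Q)$, while $a^{(k)}$ and $\rho^{(k)}$ are bounded in $W^{1,p}(Q)\cap L^\infty(Q)$.

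Outside the null set $\bigcap_k\bigcup_{|J|=k}Q_J$, all three sequences are eventually constant at each point. Call their limits $u_*,a_*,\rho$. Then $\rho^{(k)}a^{(k)}\to\rho a_*$ boundedly almost everywhere in $Q$, and $\nabla u^{(k)}\rightharpoonup\nabla u_*$ in $L^q(Q)$. Passing to the limit in (14) gives
$$\nabla\cdot(\rho a_*\nabla u_*)=\partial_tF,\qquad\|\rho\|_{L^\infty(Q)}\le CE .$$
In the same way $\nabla\cdot(a_*\nabla u_*)=0$. We may therefore apply the construction to $F-F(0)$ and add the constant $F(0)$ to $\rho$. This gives the stated estimate. □

Theorem 3.1 is now proved, and we can return to the questions of the introduction.

**Corollary 3.8.** *Let $N\ge3$, and let $g\in C^\infty(\overline\Omega)$ be nonzero almost everywhere.*

1. *Let $s>0$ and $2\le q<\infty$. The map $S$ is injective on $\{a\in\mathcal A^s:S(a)\in W^{1,q}(\Omega)\}$ for all choices of the bounds if and only if $s\ge q'/2$. With $W^{1,p}$, $p\ge1$, in place of $H^s$, the condition is $p\ge q'$.*
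2. *For every $K>1$, the number $s^*=\inf\{s>0:S\text{ is injective on }\mathcal A^s\}$ satisfies (3). In particular, $\frac12<s^*<1$ and $s^*\to1$ as $K\to\infty$. With positive constants $c,C$ depending only on $\Omega$,*
$$c\,(K-1)\le s^*-\tfrac12\le C\,(K-1)\qquad\text{for }1<K\le2 .$$
3. *For no $K>1$ is $S$ injective on $\mathcal A\cap BV(\Omega)$.*

*Proof.* In part 1, sufficiency is Theorem 2.2. If $2s<q'$, choose $p$ with $\max\{1,2s\}<p<q'$. Then (4) holds for large $K$, and Theorem 3.1 applies. The case of $W^{1,p}$ is the same.

The lower bound in (3) and part 3 follow from Theorem 3.1 with $q=2$. The upper bounds follow from Lemma 2.1 and Theorem 2.2 with $q=\bar q$. □

Problem (1) has a solution for every $s>0$ by [2, Theorem 2.3]. We call the regularization *consistent* if the following holds for every $a^\dagger\in\mathcal A^s$: whenever $\alpha_k\to0$ and $\|y_{d,k}-S(a^\dagger)\|_{L^2}^2/\alpha_k\to0$, any corresponding global minimizers $a_k$ converge to $a^\dagger$ in $L^2(\Omega)$.

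**Corollary 3.9.** *Under the assumptions of Corollary 3.8, the regularization (1) is consistent for $s>s^*$ and is not consistent for $0<s<s^*$.*

*Proof.* For $s<s^*$, two admissible coefficients have the same exact data. One sequence of minimizers cannot converge to both.

Let $s>s^*$. Comparison with $a^\dagger$ shows that $a_k$ is bounded in $H^s(\Omega)$ and that $S(a_k)\to S(a^\dagger)$ in $L^2(\Omega)$. Every subsequence has a further subsequence converging in $L^2(\Omega)$ to some $a\in\mathcal A^s$. Along it,
$$\|\nabla(S(a_k)-S(a))\|_{L^2}\le a_{\min}^{-1}\|(a_k-a)\nabla S(a)\|_{L^2}\to0 .$$
Hence $S(a)=S(a^\dagger)$, and $a=a^\dagger$. □

**Remark 3.10.** The condition $s\ge N/\bar q$ used in [2] for second-order optimality allows $s\to0$ as $K\to1$. Identifiability on the whole admissible set requires $s>\frac12$ at every contrast. Our examples are smooth outside a compact null set of Cantor type, so they do not rule out the recovery of a particular piecewise smooth coefficient with small $s$.

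## 4. Conclusion

For smooth domains of dimension $N\ge3$ and smooth sources that are nonzero almost everywhere, $s\ge\frac q{2(q-1)}$ is the exact condition under which states in $W^{1,q}$ determine $H^s$-coefficients at every contrast. Without information on the state or the contrast, this means $s\ge1$. For a fixed contrast the critical smoothness lies strictly between $\frac12$ and $1$, and we found the order of $s^*-\frac12$ as $K\to1$. We have not determined the exact value of $s^*$ for a given $K$, and the construction does not apply to $N=2$.

## References

[1] Aizenman, M., On vector fields as generators of flows: a counterexample to Nelson's conjecture. *Ann. of Math.* 107 (1978), 287–296.

[2] Aßmann, U. and Rösch, A., Identification of an unknown parameter function in the main part of an elliptic partial differential equation. *Z. Anal. Anwend.* 32 (2013), 163–178.

[3] Bachmayr, M. and Nguyen, V. K., Identifiability of diffusion coefficients for source terms of non-uniform sign. *Inverse Probl. Imaging* 13 (2019), 1007–1021.

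[4] Bonito, A., Cohen, A., DeVore, R., Petrova, G. and Welper, G., Diffusion coefficients estimation for elliptic partial differential equations. *SIAM J. Math. Anal.* 49 (2017), 1570–1592.

[5] Briane, M., Milton, G. W. and Treibergs, A., Which electric fields are realizable in conducting materials? *ESAIM Math. Model. Numer. Anal.* 48 (2014), 307–323.

[6] Chen, L., Jiang, Y., Liu, H. and Tao, L., Sharp nonuniqueness for Calderón's problem below $W^{1,2}$. Preprint, arXiv:2612.48640.

[7] Constantin, P., E, W. and Titi, E. S., Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* 165 (1994), 207–209.

[8] Depauw, N., Non unicité des solutions bornées pour un champ de vecteurs BV en dehors d'un hyperplan. *C. R. Math. Acad. Sci. Paris* 337 (2003), 249–252.

[9] DiPerna, R. J. and Lions, P.-L., Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98 (1989), 511–547.

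[10] Gröger, K., A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations. *Math. Ann.* 283 (1989), 679–687.

[11] Meyers, N. G., An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa (3)* 17 (1963), 189–206.

[12] Modena, S. and Székelyhidi, L., Non-uniqueness for the transport equation with Sobolev vector fields. *Ann. PDE* 4 (2018), Paper 18.

[13] Richter, G. R., An inverse problem for the steady state diffusion equation. *SIAM J. Appl. Math.* 41 (1981), 210–221.
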